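# Near-Optimal Training Set Debugging for Every Design Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Loh formulated training set debugging as a game: a bug generator corrupts $t$ labels of a regression data set, and a debugger buys trusted labels in order to locate them. Their theory of which labels to buy covers noiseless data and one-shot strategies, and it requires a bilevel integer program. We analyze the noisy game for every design matrix. One convex program bounds from below the number of trusted labels used by any adaptive, randomized debugger. The same program can be rounded in polynomial time to a fixed pool, which may be announced to the generator. Suppose that bugs of size $\Theta(\sigma\sqrt{\log n})$ must be found and that the two pools have comparable noise. Our pool then loses a factor $O(\log n)$ in size, $O(\sqrt{\log n})$ in the number of bugs, and a constant in the size of the bugs found. A quasi-polynomial algorithm reduces the loss in the number of bugs to $2+o(1)$, with polylogarithmic losses elsewhere, and the factor $2$ is optimal. Without noise, no comparable polynomial-time guarantee is possible under a standard complexity assumption.

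**Keywords:** Robust Statistics · Outlier Detection · Experimental Design · Adaptivity

## 1 Introduction

When a training set contains wrong labels, its owner often needs to know which ones they are. Machine learning debugging [5, 22] uses a small amount of trusted data for this purpose. Consider a laboratory that inherits a large table of assay results, some of which have been tampered with. It can repeat any assay, but repetitions are expensive and are themselves noisy. How many assays must it repeat, and which ones? Does it help to inspect the table first, to choose each assay in light of the previous ones, or to keep the plan secret?

Zhang, Zhu and Loh [21] posed the choice of trusted labels as a game for linear regression. For noiseless data, they showed that a fixed pool lets $\ell_1$-minimization defeat every generator when a nullspace condition holds, and they searched for such a pool with a minimax mixed integer linear program (MILP). They left noisy data, efficient computation and adaptive strategies for future work. We treat the three together, with no assumption on the design.

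Our *first contribution* is a lower bound for all debuggers. We define a convex program whose value, the *debugging dimension*, lies between $0$ and the rank of the design. It bounds the number of trusted labels that a successful debugger must buy, even on a data set that turns out to have no bugs. A convex program suffices because noise changes the generator's budget: hiding a small shift $u_i$ in label $i$ requires corrupting that label only with probability about $|u_i|/\sigma$. This masking argument is standard in robust statistics [8]. We combine it with a change of measure for adaptive sampling [14] and the duality between moduli of continuity and linear estimators [10]. Earlier work on corrupted responses [9, 18, 20] and on semi-verified learning [7] does not study which labels to verify.

Our *second contribution* is a polynomial-time debugger that nearly attains the bound. The difficulty is to round a fractional design whose total weight can be far below the dimension $p$. The rounding of Allen-Zhu et al. [1] requires at least $p$ points. Camilleri et al. [6] avoid this requirement for a bounded regression function fixed before the points are drawn, or under a ridge penalty. Our generator chooses unbounded sparse corruptions after seeing the pool. The closest procedure is that of Juditsky, Kılınç-Karzan and Nemirovski [12], who select rows of a sensing matrix by convex relaxation and sampling. Our procedure repeatedly re-expresses its own sampling error through the fractional solution, which makes its overhead $O(\log n)$ regardless of $t$ and $p$. For decoding we use the linear program of Juditsky and Nemirovski [13].

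Our *third contribution* determines the value of adaptivity. Up to polylogarithmic factors in the other parameters, it is worth a factor of two in the number of bugs, and no more. The table shows our losses relative to the best adaptive debugger, for bugs of size $\Theta(\sigma\sqrt{\log n})$, comparable noise in the two pools, and failure probability $n^{-\Theta(1)}$.

| | Trusted labels | Number of bugs | Size of bugs found | Running time |
|---|---|---|---|---|
| Corollary 7 | $O(\log n)$ | $O(\sqrt{\log n})$ | $O(1)$ | polynomial |
| Theorem 8 | $\operatorname{polylog} n$ | $2+o(1)$ | $\operatorname{polylog} n$ | quasi-polynomial |

Section 2 defines the game and the convex program. Section 3 gives the lower bound, Section 4 the polynomial-time debugger, and Section 5 the result on adaptivity. Section 6 compares with the Lasso debugger of [21] and explains the role of noise. Section 7 concludes. Proofs are in the appendices.

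**Notation:** We write $[n]=\{1,\dots,n\}$, and $e_i$ is a canonical vector. For a matrix $A$, we write $a_j^\top$ for its $j$th row, $\|A\|_{\max}$ for its largest absolute entry, and $\|A\|_{2,\infty}=\max_j\|a_j\|_2$. A vector is $t$-sparse if it has at most $t$ nonzero entries, and $u_S$ is the restriction of $u$ to $S$. The letters $c,C$ denote positive universal constants that may change between occurrences. Running times treat linear and second-order cone programs as solvable in time polynomial in their size.

## 2 PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times p}$ be an arbitrary known matrix with rows $x_i^\top$. The first pool has labels
$$y=X\beta^*+\gamma^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I).$$
The bug generator sees $\beta^*$ and the clean labels $X\beta^*+\epsilon$, and then chooses a $t$-sparse vector $\gamma^*$, possibly at random. It knows the debugger's strategy, but not the debugger's coin flips.

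The debugger sees $y$ and queries indices one at a time. A query at $i$ returns $x_i^\top\beta^*$ plus fresh $N(0,\tilde\sigma^2)$ noise. As in [21], we assume $L:=\sigma/\tilde\sigma\ge1$. The noise levels are known. Repeated queries are allowed, and Appendix B covers the variant in which they are not.

**Goal:** Arbitrarily small bugs cannot be found in noise. We ask the debugger to find all large bugs and to accuse no clean point. Throughout, $n\ge16$, $\delta\le1/n$, and $\ell:=\log(1/\delta)$.

**Definition 1.** A debugger is **$(t,\Delta)$-successful** if, for every $\beta^*$ and every generator with budget $t$, with probability at least $1-\delta$ it stops and outputs a set $\widehat T$ satisfying
$$\{i:|\gamma_i^*|\ge\Delta\}\subseteq\widehat T\subseteq\operatorname{supp}(\gamma^*).$$

In the terminology of [21], this gives subset support recovery always, and exact support recovery when all bugs have size at least $\Delta$. We consider three optimal budgets.

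- $m_{\rm ad}(t,\Delta)$ is the infimum of the worst-case expected number of queries over all successful debuggers.
- $m_{\rm fix}(t,\Delta)$ is the smallest length of a fixed, public list of queries that permits success.
- $m_{\rm obl}(t,\Delta)$ is the same as $m_{\rm fix}$, except that $\gamma^*$ must be chosen independently of the noise.

Both $m_{\rm ad}$ and $m_{\rm obl}$ are at most $m_{\rm fix}$. Even when $\beta^*$ is known, testing a single label requires $\Delta\ge\sigma\sqrt\ell$. We therefore assume
$$\kappa:=\frac{\Delta}{\sigma\sqrt\ell}\ge1.$$
Our results hold for all $\kappa$ and $L$. They are strongest when both are constants, as in the default experimental setting of [21].

**Convex formulation:** We express each row of $X$ as a combination of untrusted rows with small coefficients, plus a combination of trusted rows with small variance. For weights $s\in\mathbb R^n_{\ge0}$, let $\|b\|_*^2=\sum_ib_i^2/s_i$, with the conventions $0/0=0$ and $b_i^2/0=\infty$ otherwise. For $A,B\in\mathbb R^{n\times n}$, consider the constraints
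$$(A+B)X=X,\qquad \|A\|_{\max}\le\alpha,\qquad\|A\|_{2,\infty}\le\rho,\qquad\max_j\|b_j\|_*\le1.\tag{1}$$

**Definition 2.** The **debugging dimension** $d(\alpha,\rho)$ is the minimum of $\sum_is_i$ over all $(s,A,B)$ satisfying (1). For a family $\mathcal S$ of subsets of $[n]$, let $d_{\mathcal S}(\alpha,\rho)$ be the minimum of $\sum_i s_i$ such that, for every $S\in\mathcal S$, there is a solution $(s,A_S,B_S)$ of (1) in which the columns of $A_S$ indexed by $S$ vanish.

These are second-order cone programs, and $d=d_{\{\emptyset\}}$. Their values are nonincreasing in $\alpha$ and $\rho$. When $A=0$, the program is $G$-optimal design, whose value is $\operatorname{rank}(X)$ by the Kiefer–Wolfowitz theorem [15]. Hence $0\le d_{\mathcal S}\le\operatorname{rank}(X)$.

## 3 A LOWER BOUND FOR ALL DEBUGGERS

**Theorem 1.** Let $t\ge0$ and $r\ge1$ be integers, and let all sets in $\mathcal S$ have size at most $t$. Then
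$$d_{\mathcal S}\Big(\frac{2\Delta}{\sigma r},\,4\kappa\Big)\le16\kappa^2L^2\,m_{\rm ad}(t+r,\Delta).$$
In particular, for $t\ge1$,
$$m_{\rm ad}(t,\Delta)\ge\frac{1}{16\kappa^2L^2}\;d\Big(\frac{2\Delta}{\sigma t},\,4\kappa\Big).$$

The proof uses only the expected number of queries when $\beta^*=0$ and there are no bugs. Its generator reads the clean labels before corrupting them. Against fixed pools this ability is unnecessary, as we show with a Fourier construction of the kind used in [17].

**Proposition 2.** Let $t\ge0$ and $r\ge1$ be integers, and let all sets in $\mathcal S$ have size at most $2t$. Then
$$d_{\mathcal S}\Big(\frac{C\Delta\sqrt{\log n}}{\sigma r},\,4\kappa\Big)\le16\kappa^2L^2\,m_{\rm obl}(t+r,\Delta).$$

We now evaluate $d$ for the two kinds of design considered in [21].

**Example 3 (Orthogonal design).** Suppose every row is a nonzero multiple of one of $p$ orthonormal vectors. Let $f_k$ be the vector of multipliers in direction $k$, and put
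$$h_k=\max\{a^\top f_k:\|a\|_\infty\le\alpha,\ \|a\|_2\le\rho\}.$$
The program separates over directions. With total weight $s$ in direction $k$, the largest attainable value of $b^\top f_k$ is $\sqrt s\,\|f_k\|_\infty$. Therefore
$$d(\alpha,\rho)=\sum_k\Big(1-\frac{h_k}{\|f_k\|_\infty}\Big)_+^2 .$$
Only directions dominated by a few points need trusted labels.

**Example 4 (Random design).** Let the rows be i.i.d. $N(0,I_p)$, with $C\log n\le p\le n/C$. Let $X_{-j}$ omit row $j$. With high probability, $X_{-j}^\top X_{-j}\succeq nI/2$, $\ p/2\le\|x_j\|_2^2\le2p$, and $|x_i^\top x_j|\le C\sqrt{p\log n}$ for all $i\ne j$.

The vector $X_{-j}(X_{-j}^\top X_{-j})^{-1}x_j$ represents $x_j$ through the other rows and has norm at most $1$. Given $X_{-j}$, its entries are Gaussian with standard deviation $O(\sqrt p/n)$. So, with high probability, $d(\alpha,1)=0$ for $\alpha\ge C\sqrt{p\log n}/n$.

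Conversely, take a solution of (1) with value $\bar s$. Choose $j$ with $s_j\le\bar s/n$, and let $u=Xx_j/\|x_j\|_2^2$. Then
$$1=(a_j+b_j)^\top u\le C\alpha n\sqrt{\log n/p}+C\sqrt{\bar s\log n/p}.$$
Thus $d(\alpha,\rho)\ge cp/\log n$ for $\alpha\le c\sqrt{p/\log n}/n$.

With Theorem 6 below, this gives an all-or-nothing behavior for constant $\kappa\ge180$ and $L$. Up to logarithmic factors, no trusted labels are needed below $n/\sqrt p$ bugs, and $p$ are needed above.

## 4 STRATEGY FOR SECOND POOL DESIGN

### 4.1 Rounding

For a list $D=(i_1,\dots,i_m)$, let $\widetilde X$ have rows $x_{i_h}^\top$, and write $\tilde y=\widetilde X\beta^*+\tilde\epsilon$ for the answers.

**Theorem 5.** Suppose we are given $N$ solutions $(s,A,B)$ of (1) with the same weights $s$, where $\bar s=\sum_is_i\le n$. In expected time polynomial in $n$ and $N$, one can find a single list $D$ of length at most $C\bar s\log(nN)$ and, for each solution, matrices $A',B'$ such that
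$$A'X+B'\widetilde X=X,\qquad\|A'\|_{\max}\le20\alpha,\qquad\|A'\|_{2,\infty}\le6\rho,\qquad\|B'\|_{2,\infty}\le2.\tag{2}$$
Every zero column of $A$ is a zero column of $A'$. If $\bar s\le1/4$, then $D$ is empty.

The identity in (2) is exact, although $\widetilde X$ may have far fewer than $p$ rows. This is why the pool can be made public. It also removes $\beta^*$ from the problem:
$$z:=(I-A')y-B'\tilde y=(I-A')\gamma^*+\xi,\qquad \xi=(I-A')\epsilon-B'\tilde\epsilon.\tag{3}$$
For $\rho\ge1$, each $\xi_j$ is a centered Gaussian with standard deviation at most $(1+6\rho)\sigma+2\tilde\sigma\le9\rho\sigma$.

### 4.2 Near-Optimal Debugger via Convex Programming

**Algorithm 1.** *Input:* $X$, $y$, $t\ge1$, $\rho\ge1$.

1. Minimize $\sum_is_i$ subject to (1), with $\alpha=1/(80t)$.
2. Round the solution by Theorem 5, query $D$, and form $z$ as in (3).
3. With $\nu=20\rho\sigma\sqrt\ell$, compute
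$$\widehat\gamma\in\arg\min\{\|\gamma\|_1:\|z-(I-A')\gamma\|_\infty\le\nu\}.$$
4. Output $\widehat T=\{i:|\widehat\gamma_i|>4\nu\}$.

The list $D$ does not depend on $y$. By the last sentence of Theorem 5, it suffices to solve Step 1 to additive accuracy $1/8$.

**Theorem 6.** Algorithm 1 uses at most $C\,d\big(\tfrac1{80t},\rho\big)\log n$ trusted labels. On an event of probability at least $1-\delta$ that depends only on the noise, $\|\widehat\gamma-\gamma^*\|_\infty\le4\nu$ for all $\beta^*$ and all $t$-sparse $\gamma^*$. In particular, the algorithm is $(t,180\rho\sigma\sqrt\ell)$-successful, even if $D$ is public.

Take $\rho=4\kappa$ and apply Theorem 1 and the monotonicity of $d$. This gives our first main result.

**Corollary 7.** For every design and all integers $t\ge1$ and $t'\ge160(\Delta/\sigma)t$, Algorithm 1 is a polynomial-time $(t,720\Delta)$-successful debugger with a fixed public pool of size at most
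$$C\kappa^2L^2\log n\cdot m_{\rm ad}(t',\Delta).$$

The benchmark debugger may inspect $y$, adapt, randomize, and use unlimited computation. By Proposition 2, the corollary also holds with $m_{\rm obl}$ in place of $m_{\rm ad}$ when $t'\ge C(\Delta/\sigma)\sqrt{\log n}\,t$.

## 5 THE VALUE OF ADAPTIVITY

The optimal budget can jump from $0$ to $p$ when $t$ changes by a constant factor, so the loss in the number of bugs deserves attention. We now reduce it to the best possible.

**Theorem 8.** Let $t\ge1$, $\tau\in(0,1]$ and $\Lambda=\Delta/(\tau\sigma)$. For every design,
$$m_{\rm fix}(t,\,C\Lambda^5\Delta)\ \le\ CL^2\Lambda^8\cdot m_{\rm ad}\big(\lceil(2+\tau)t\rceil,\Delta\big).$$
A pool meeting this bound can be computed in expected time $\operatorname{poly}(p)\,n^{O(\Lambda^8)}$. The flagged set can be computed in time $n^{O(\Lambda^8)}$, up to a factor logarithmic in the magnitude of the labels relative to $\sigma$.

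With $\Lambda=C\Delta\sqrt{\log n}/(\tau\sigma)$, the same statements hold with $m_{\rm obl}(\lceil(1+\tau)t\rceil,\Delta)$ as the benchmark.

For $\Delta=\sigma\operatorname{polylog}n$, $L=\operatorname{polylog}n$ and $\tau=1/\log n$, this is the second row of the table in Section 1. Relative to the best *fixed* pool, the loss in the number of bugs is only $1+o(1)$.

The idea is as follows. Theorem 1 provides a solution of (1) that ignores any prescribed set of $2t$ labels. There are too many such sets to round all the solutions at once. However, any sparse vector that the solution for $S=\emptyset$ fails to detect is uniformly close to a scaled average of a few columns of $A'$. This follows from Maurey's sampling argument [19], whose algorithmic use is familiar from [3]. The large entries of such vectors therefore fall in only quasi-polynomially many sets, and it suffices to round the solutions for those sets.

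The factor $2$ cannot be lowered.

**Proposition 9.** Let $X$ consist of $2t$ copies of each of $e_1^\top,\dots,e_p^\top$. Then $m_{\rm fix}(t,\Delta')\ge p$ for every $\Delta'$, whereas $m_{\rm ad}(2t-1,9\sigma\sqrt\ell)\le2t-1$.

## 6 COMPARISONS AND LIMITS

The debugger of [21] flags the support of $\widehat\gamma$, where $(\widehat\beta,\widehat\gamma)$ minimizes
$$\frac1{2n}\|y-X\beta-\gamma\|_2^2+\frac{\eta}{2m}\|\tilde y-\widetilde X\beta\|_2^2+\lambda\|\gamma\|_1.\tag{4}$$
No choice of pool, including the MILP choice, makes this rule near-optimal for all designs.

**Proposition 10.** For every $t\ge3$ and $p$, there is a design with $n=(6400t^2+4)p$ rows such that:

1. Algorithm 1 is $(t,180\sigma\sqrt\ell)$-successful with no trusted labels.
2. For every fixed pool with fewer than $p$ points and every $\Delta$, three bugs of size at least $\Delta$ can be placed so that, with probability at least $0.4$, the solution of (4) has the wrong support for all $\lambda,\eta>0$.

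Next, the factor $L^2$ in our bounds is necessary. Adaptivity becomes valuable when trusted labels are much more precise than untrusted ones.

**Proposition 11.** For every sufficiently large integer $L$, there is a design with $n=L^{O(1)}$ rows such that, for $t=n^{1/4}$, $\delta=1/n$ and every $\Delta'$,
$$m_{\rm fix}(t,\Delta')\ge cL^2\,t^3\log n,\qquad m_{\rm ad}(t^2,23\sigma\sqrt\ell)\le C\,t^3\log n.$$

Finally, consider the noiseless game, which also arises in the protection of power grid measurements [11, 16]. A theorem of Bhattiprolu et al. [4] rules out an analogue of Corollary 7 there.

**Proposition 12.** Let $\sigma=\tilde\sigma=0$ and $g(n)=2^{(\log n)^{0.9}}$. Assume $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(2^{\log^{O(1)}n})$. Then no polynomial-time algorithm, given $(X,t)$, finds a pool that permits exact recovery of $t$ bugs and whose size is within any finite factor of the optimum for $g(n)t$ bugs.

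## 7 CONCLUSION

For bugs near the noise threshold and pools of comparable precision, a convex program describes the cost of debugging on every design, up to logarithmic factors in the parameters. In this regime, inspecting the data, adapting and keeping the pool secret are together worth a factor of two in the number of bugs, and only polylogarithmic factors otherwise.

Several questions remain. We do not know whether the factor $\log n$ in Theorem 5 is needed, or whether Theorem 8 can be achieved in polynomial time. Our lower bounds let the generator plant small bugs alongside large ones, so they do not apply under a promise that all bugs are large. They also do not cover adaptive debuggers facing a generator that cannot read the labels.

## A Appendix for Section 3

### A.1 Proof of Theorem 1

Fix a $(t+r,\Delta)$-successful debugger with worst-case expected cost $m<\infty$. Let $w_i$ be its expected number of queries at $i$ when $\beta^*=0$ and $\gamma^*=0$. Then $\sum_iw_i\le m$. Fix $S\in\mathcal S$ and $j\in[n]$, and define two seminorms on $\mathbb R^n$:
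$$N_1(u)=\inf_{g+f=u_{S^c}}\Big\{\frac{2\|g\|_1}{\sigma r}+\frac{4\|f\|_2}{\sigma\sqrt\ell}\Big\},\qquad N_2(u)=\frac{4}{\tilde\sigma\sqrt\ell}\Big(\sum_iw_iu_i^2\Big)^{1/2}.$$

**Lemma 1.** Every $u$ in the column space of $X$ satisfies $|u_j|\le\Delta\,(N_1(u)+N_2(u))$.

*Proof.* Otherwise, after rescaling, there is such a $u$ with $|u_j|\ge\Delta$ and $N_1(u)+N_2(u)<1$. Write $u_{S^c}=g+f$ with $\|g\|_1\le\sigma r/2$ and $\|f\|_2\le\sigma\sqrt\ell/4$. Put $F=S\cup\{j\}$. Split $F^c$ into $G=\{i\notin F:|g_i|>|f_i|\}$ and the remainder $R$. Then
$$\|u_G\|_1\le\sigma r,\qquad\|u_R\|_2\le\sigma\sqrt\ell/2.$$

Independently for $i\in G$, let $(Y_i,Y_i')$ be a maximal coupling of $N(0,\sigma^2)$ and $N(u_i,\sigma^2)$. Then $\mathbb P(Y_i\ne Y_i')\le|u_i|/(\sigma\sqrt{2\pi})$. Let $\mathcal B$ be the event that fewer than $r$ pairs differ. By Markov's inequality, $\mathbb P(\mathcal B)\ge0.6$.

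We run the debugger in two experiments. In both, $y_G=Y$, and the labels on $F$ are independent $N(0,\sigma^2)$ variables.

- Under $P$, the labels on $R$ are independent $N(0,\sigma^2)$ variables, and answers are $N(0,\tilde\sigma^2)$.
- Under $Q$, the labels on $R$ are independent $N(u_i,\sigma^2)$ variables, and a query at $i$ is answered by $N(u_i,\tilde\sigma^2)$.

Experiment $P$ is the bug-free game with $\beta^*=0$.

On $\mathcal B$, experiment $Q$ coincides with the following legal game. Let $X\beta^*=u$. The generator reads the clean labels $Y'$ on $G$ and samples $Y$ given $Y'$. If $\mathcal B$ holds, it sets $\gamma^*_F=-u_F$ and $\gamma^*_G=Y-Y'$. Otherwise it plants no bugs. It uses at most $(t+1)+(r-1)$ bugs, and $|\gamma_j^*|\ge\Delta$ on $\mathcal B$.

Let $E$ be the event that $\mathcal B$ holds and the debugger stops with $j\notin\widehat T$. Success in the two games gives $P(E)\ge0.6-\delta\ge1/2$ and $Q(E)\le\delta$.

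Consider the joint laws of $(Y,Y')$, the labels, the debugger's coins and the stopped transcript. The law of $(Y,Y')$ is the same in both experiments. The chain rule for relative entropy at a stopping time (as in [14, Lemma 1]) gives
$$\mathrm{KL}(P\|Q)=\frac{\|u_R\|_2^2}{2\sigma^2}+\sum_i\frac{w_iu_i^2}{2\tilde\sigma^2}\le\frac\ell8+\frac\ell{32}<\frac\ell4.$$
On the other hand, data processing and $\delta\le1/16$ give
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge\frac\ell2-\log 2\ge\frac\ell4.$$
This is a contradiction. ∎

On the subspace of pairs $(u,u)$ with $u$ in the column space of $X$, Lemma 1 says that the functional $(u,u)\mapsto u_j$ is dominated by the seminorm $(u,u')\mapsto\Delta(N_1(u)+N_2(u'))$. Extend it to $\mathbb R^n\times\mathbb R^n$ by the Hahn–Banach theorem. We obtain $a_j,b_j$ with $X^\top(a_j+b_j)=x_j$ and
$$|a_j^\top u|\le\Delta N_1(u),\qquad|b_j^\top u|\le\Delta N_2(u)\qquad\text{for all }u\in\mathbb R^n.$$
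The first inequality implies that $a_j$ vanishes on $S$, that $\|a_j\|_\infty\le2\Delta/(\sigma r)$, and that $\|a_j\|_2\le4\kappa$. The second implies $\|b_j\|_*\le1$ for the weights $s=16\kappa^2L^2w$. These weights depend on neither $j$ nor $S$, and their sum is at most $16\kappa^2L^2m$. ∎

### A.2 Proof of Proposition 2

**Lemma 2.** Let $\epsilon_0\sim N(0,\sigma^2)$. For every $x\in\mathbb R$, there are random variables $\gamma^0,\gamma^1$, independent of $\epsilon_0$, with two properties. Each is nonzero with probability at most $C|x|\sqrt{\log n}/\sigma$. The laws of $\gamma^0+\epsilon_0$ and $x+\gamma^1+\epsilon_0$ are within total variation distance $1/(10n)$.

*Proof.* Take $\sigma=1$, and let $\varphi$ be the standard normal density. Fix a real Schwartz function $k$ whose Fourier transform equals $1$ on $[-1,1]$. For $\Omega\ge1$, put $k_\Omega(\cdot)=\Omega k(\Omega\,\cdot)$ and $\psi=\varphi-k_\Omega*\varphi$. The transform $\widehat\psi(\omega)=(1-\widehat k(\omega/\Omega))e^{-\omega^2/2}$ vanishes on $[-\Omega,\Omega]$. By Cauchy–Schwarz and Plancherel,
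$$\|\psi\|_1\le C(\|\widehat\psi\|_2+\|\widehat\psi'\|_2)\le Ce^{-\Omega^2/4}\le\frac1{10n}$$
for a suitable $\Omega=O(\sqrt{\log n})$.

The function $h=k_\Omega-k_\Omega(\cdot-x)$ has integral zero. Its positive and negative parts $h_\pm$ therefore have a common mass $\pi\le C|x|\Omega$. Let $\gamma^0$ have law $(\delta_0+h_-)/(1+\pi)$, and let $x+\gamma^1$ have law $(\delta_x+h_+)/(1+\pi)$, where $\delta_x$ is a point mass. After convolution with $\varphi$, these laws differ by $(\psi-\psi(\cdot-x))/(1+\pi)$. ∎

We repeat the proof of Theorem 1, with $w_i$ the multiplicity of $i$ in the fixed pool. Since $w$ no longer depends on the labels, experiment $P$ may now contain bugs. We make three changes.

1. Multiply the $\ell_1$ term of $N_1$ by $C_1\sqrt{\log n}$, where $C_1$ is a large constant. Then $\|u_G\|_1\le\sigma r/(C_1\sqrt{\log n})$.
2. Partition $S$ into $S_1,S_2$ of size at most $t$ each, with $j\notin S_1$. In both experiments, draw $y_i\sim N(u_i,\sigma^2)$ on $S_1$. Under $P$ the generator plants $u$ on $S_1$. Under $Q$ it plants $-u$ on $S_2\cup\{j\}$.
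3. For $i\in G$, apply Lemma 2 with $x=u_i$. Maximally couple $Y_i=\gamma_i^0+\epsilon_i^0$ and $Y_i'=u_i+\gamma_i^1+\epsilon_i^1$, and include $\gamma^0,\gamma^1$ in the joint laws. Let $\mathcal B$ be the event that $Y=Y'$ and that each of $\gamma^0,\gamma^1$ has fewer than $r$ nonzero entries.

For large $C_1$, Markov's inequality and a union bound give $\mathbb P(\mathcal B)\ge0.6$. On $\mathcal B$, each experiment coincides with a game having at most $t+r$ bugs drawn independently of the noise. (The generator plants nothing if its own draw exceeds the budget.) Point $j$ is clean under $P$. Hence $P(E)\ge1/2$ and $Q(E)\le\delta$. The relative entropy computation and the duality step are unchanged. ∎

## B Appendix for Section 4

### B.1 Proof of Theorem 5

Write $f\equiv f'$ when $X^\top f=X^\top f'$. By (1) and Cauchy–Schwarz,
$$f\equiv A^\top f+B^\top f\quad\text{for all } f,\qquad \|f\|_1\le\sqrt{\bar s}\,\|f\|_*\quad\text{whenever }\|f\|_*<\infty.\tag{5}$$
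If $\bar s\le1/4$, the rows of $B$ have $\ell_1$-norm at most $1/2$, and we go directly to Step 4 with an empty list.

Otherwise, let $K=\lceil\log_2(4nN)\rceil$ and $q=\lceil48\bar s\rceil$. Draw $6K$ batches of $q$ independent indices, choosing $i$ with probability $s_i/\bar s$. Their concatenation is $D$, so $|D|\le312K\bar s$. All rows of all $N$ solutions use the same batches.

**Step 1: the update.** Fix a solution and a row $j$. We maintain a representation
$$e_j\equiv a+\sum_hc_he_{i_h}+b,$$
starting from $a=a_j$, $c=0$ and $b=b_j$. Before each batch, let
$$v=b\cdot\min\{1,1/(K\|b\|_*)\},$$
with $v=0$ if $b=0$. For the positions $h$ in the batch, propose
$$c_h=\frac{\bar s}{q}\cdot\frac{v_{i_h}}{s_{i_h}},\qquad\zeta=v-\sum_hc_he_{i_h}.$$
Expectations below are conditional on the earlier batches, and sums over $h$ run over the current batch. We have $\mathbb E\zeta=0$ and
$$\sum_h\mathbb Ec_h^2=\frac{\bar s}{q}\|v\|_*^2\le\frac{\|v\|_*^2}{48}.$$
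The vector $-B^\top\zeta$ is the sum of the independent centered vectors $c_hb_{i_h}-\mathbb E[c_hb_{i_h}]$, and similarly for $-A^\top\zeta$. Both norms below are Hilbertian, so
$$\mathbb E\|B^\top\zeta\|_*^2\le\|v\|_*^2/48,\qquad\mathbb E\|A^\top\zeta\|_2^2\le\rho^2\|v\|_*^2/48.$$

Accept the batch for this row if
$$\|B^\top\zeta\|_*\le\tfrac12\|v\|_*,\qquad\|A^\top\zeta\|_2\le\rho\|v\|_*,\qquad\sum_hc_h^2\le\|v\|_*^2.$$
By Markov's inequality, the rejection probability is at most $(4+1+1)/48=1/8$. On rejection, set the batch's coefficients to zero. On acceptance, keep them and update
$$a\leftarrow a+A^\top\zeta,\qquad b\leftarrow b-v+B^\top\zeta.$$
By (5), the representation is preserved.

**Step 2: the Hilbert norms.** Since $\|b-v\|_*=\|b\|_*-\|v\|_*$, each accepted batch lowers $\|b\|_*$ by at least $\|v\|_*/2$. The values $\|v\|_*$ of the accepted batches therefore sum to at most $2$, and each is at most $1/K$. At the end,
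$$\|a\|_2\le3\rho,\qquad\|c\|_2^2\le2/K\le1.$$
After $2K$ acceptances we have $\|b\|_*\le1/K$, and each further acceptance at least halves $\|b\|_*$. After $3K$ acceptances, (5) gives $\|b\|_1\le\sqrt n\,2^{-K}\le1/2$. The probability of fewer than $3K$ acceptances is at most $2^{6K}8^{-3K}=2^{-3K}$.

**Step 3: the entries of $a$.** If $\alpha=0$, then $a=0$. Otherwise, fix a coordinate $k$ and a sign, and put $W_h=\mp(K/\alpha)c_hA_{i_hk}$. Then
$$\pm\frac K\alpha(A^\top\zeta)_k=\sum_h(W_h-\mathbb EW_h).$$
Since $|W_h|\le K|c_h|$, we have $\sum_h\mathbb EW_h^2\le1/48$, and $\sum_hW_h^2\le1$ on acceptance.

The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most $1$ for $x>1$. Hence $\mathbb Ee^{W_h-W_h^2}\le\exp(\mathbb EW_h+\mathbb EW_h^2)$, and independence gives
$$\mathbb E\Big[e^{\sum_h(W_h-\mathbb EW_h)}\mathbf 1_{\rm accept}\Big]\le e^{1+1/48}.$$
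A rejected batch leaves $a$ unchanged. So each batch multiplies the expectation of $\exp(\pm K(a-a_j)_k/\alpha)$ by at most $e^{49/48}+1/8<3$. At the end,
$$\mathbb P\big(\pm(a-a_j)_k>9\alpha\big)\le3^{6K}e^{-9K}\le2^{-3K}.$$

Over all rows and solutions, Steps 2 and 3 fail with probability at most $Nn(2n+1)2^{-3K}<1/2$. Failure can be checked, and in that case we resample.

**Step 4: removing the remainder.** Stacking the rows gives
$$X=A_1X+B_1\widetilde X+RX,$$
where $\|A_1\|_{\max}\le10\alpha$, $\|A_1\|_{2,\infty}\le3\rho$, $\|B_1\|_{2,\infty}\le1$, and the rows of $R$ have $\ell_1$-norm at most $1/2$. By the Neumann series, the rows of $(I-R)^{-1}$ have $\ell_1$-norm at most $2$. Thus $A'=(I-R)^{-1}A_1$ and $B'=(I-R)^{-1}B_1$ satisfy (2). Every row of $A'$ is a linear combination of rows of $A$, so zero columns are preserved. ∎

### B.2 Proof of Theorem 6

The bound on $|D|$ follows from Theorem 5. The rest is the argument of [13].

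Since $2\log(2n/\delta)\le4.5\ell$, a union bound in (3) gives $\|\xi\|_\infty\le\nu$ with probability at least $1-\delta$. On this event $\gamma^*$ is feasible in Step 3. Let $h=\widehat\gamma-\gamma^*$ and $T=\operatorname{supp}(\gamma^*)$. Minimality gives $\|h\|_1\le2\|h_T\|_1\le2t\|h\|_\infty$. As $\|A'\|_{\max}\le1/(4t)$,
$$\|h\|_\infty\le\|(I-A')h\|_\infty+\|A'\|_{\max}\|h\|_1\le2\nu+\tfrac12\|h\|_\infty.$$
Hence $\|h\|_\infty\le4\nu$. No clean point is flagged, and every bug larger than $8\nu$ is flagged. ∎

### B.3 Pools without repetition

Suppose each point may be queried only once, as in Section 5 of [21]. Then $w_i\le1$ in Appendix A, so the lower bounds remain valid with the constraints $s_i\le16\kappa^2L^2$ added to (1).

In the rounding, take $q=\lceil56\bar s\rceil$ and add the test $\|\zeta\|_2\le\|v\|_*$. Since $\mathbb E\|\zeta\|_2^2\le\sum_h\mathbb Ec_h^2$, the rejection probability is at most $7/56=1/8$. Merge repeated indices by adding their coefficients. The merged vector is the sum of $v-\zeta$ over the accepted batches, and $\|v\|_2\le4\kappa L\|v\|_*$, so its norm is at most $2(4\kappa L+1)$. The trusted noise then contributes standard deviation $O(\kappa\sigma)$ to (3). Corollary 7 and Theorem 8 thus hold in this model with different constants.

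## C Appendix for Section 5

### C.1 Proof of Theorem 8

Let $m^*$ be the benchmark in either version of the theorem, and put $\alpha=2\Lambda/t$ and $\rho=4\kappa$. Apply Theorem 1 or Proposition 2 with $r=\lceil\tau t\rceil$. For every family $\mathcal S$ of sets of size at most $2t$,
$$d_{\mathcal S}(\alpha,\rho)\le16\kappa^2L^2m^*.\tag{6}$$
We also use $\log n\le\ell\le\kappa^2\ell\le\Lambda^2$. Set $\mu=80\Lambda$ and $\theta=1/(8\mu)$.

**The first list.** Solve the program for $d(\alpha,\rho)$ and round it. This gives a list $D_0$ and matrices $(A_0,B_0)$ satisfying (2). In particular, $2t\|A_0\|_{\max}\le\mu$.

For $\omega>0$, let $\mathcal V(\omega)$ be the set of averages of $\lfloor2\mu^2\omega^{-2}\log(2n)\rfloor+1$ vectors from $\{0\}\cup\{\pm2tA_0e_i:i\in[n]\}$, with repetition allowed.

**Lemma 3.** If $h$ is $2t$-sparse and $\|h\|_\infty\le1$, then $\|A_0h-v\|_\infty\le\omega$ for some $v\in\mathcal V(\omega)$.

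*Proof.* Since $\|h\|_1\le2t$, the vector $A_0h$ is a convex combination of the listed vectors, whose entries lie in $[-\mu,\mu]$. Sample from this combination and average. By Hoeffding's inequality, each coordinate errs by more than $\omega$ with probability less than $1/n$. ∎

**The second list.** For $v\in\mathcal V(\theta)$, put $S_v=\{i:|v_i|>2\theta\}$. Let $\mathcal S$ consist of those $S_v$ with $|S_v|\le2t$. Then $\log|\mathcal S|\le C\Lambda^4\log^2n$.

Solve the program for $d_{\mathcal S}(\alpha,\rho)$ and round all its solutions together. This gives a list $D_1$ and matrices $(A_S',B_S')$ satisfying (2), where the columns of $A_S'$ indexed by $S$ vanish. By (6),
$$|D_0|+|D_1|\le C\kappa^2L^2\Lambda^4\log^2n\cdot m^*\le CL^2\Lambda^8m^*.$$

Let $H$ be the vertical stack of $I-A_0$ and all the matrices $I-A_S'$.

**Lemma 4.** Every $2t$-sparse $h$ satisfies $\theta\|h\|_\infty\le\|Hh\|_\infty\le2\mu\|h\|_\infty$.

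*Proof.* The upper bound follows from $2t\cdot20\alpha=\mu\ge1$.

For the lower bound, suppose $\|h\|_\infty=1$ and $\|Hh\|_\infty<\theta$. Then $\|h-A_0h\|_\infty<\theta$, and Lemma 3 gives $v\in\mathcal V(\theta)$ with $\|h-v\|_\infty\le2\theta$. The set $S=S_v$ is contained in $\operatorname{supp}(h)$, so $S\in\mathcal S$. Outside $S$, the vector $h$ has at most $2t$ nonzero entries, each of size at most $4\theta$. Since the columns of $A'_S$ indexed by $S$ vanish,
$$1=\|h\|_\infty\le\|(I-A_S')h\|_\infty+\|A_S'h\|_\infty<\theta+4\theta\mu<1.$$
This is a contradiction. ∎

**Decoding.** Stack the statistics (3) to obtain $z=H\gamma^*+\xi$. Denote the blocks belonging to $A_0$ by $z_0$ and $\xi_0$. With probability at least $1-\delta$,
$$\|\xi\|_\infty\le\nu:=36\kappa\sigma\sqrt{2\log\big(2n(|\mathcal S|+1)/\delta\big)}\le C\Lambda^3\Delta.$$
We work on this event. For a $t$-sparse $g$, let $R(g)=\|z-Hg\|_\infty$. Lemma 4 gives
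$$\|\gamma^*-g\|_\infty\le M:=(R(g)+\nu)/\theta.\tag{7}$$

We improve $g$ as follows. Put $\omega=\theta/(8\mu)$. For each $v\in\mathcal V(\omega)$, form $f_v=z_0+A_0g+Mv$, and let $g_v$ retain its $t$ entries of largest magnitude. Replace $g$ by the $g_v$ that minimizes $R$.

To analyze this step, note that
$$f_v-\gamma^*=\xi_0+Mv-A_0(\gamma^*-g).$$
By Lemma 3, some $v$ satisfies $\|f_v-\gamma^*\|_\infty\le\nu+\omega M$. Truncation at most doubles this error. Indeed, if a coordinate in the support of $\gamma^*$ is dropped, then a coordinate outside the support is kept, so the dropped entry of $f_v$ has size at most $\nu+\omega M$. Lemma 4 now gives
$$R(g_v)\le\nu+4\mu(\nu+\omega M)\le\tfrac12R(g)+5\mu\nu.$$

Start from $g=0$ and take $\lceil\log_2(2+\|z\|_\infty/\nu)\rceil$ steps. Then $R(g)\le11\mu\nu$, and (7) gives $\|\gamma^*-g\|_\infty\le96\mu^2\nu$. Flag the indices with $|g_i|>96\mu^2\nu$. No clean point is flagged, and every bug larger than $192\mu^2\nu=O(\Lambda^5\Delta)$ is flagged.

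Finally, both nets have size $n^{O(\Lambda^6\log n)}\le n^{O(\Lambda^8)}$, which gives the stated running times. ∎

### C.2 Proof of Proposition 9

A fixed pool with fewer than $p$ points misses some block $k$ of $2t$ identical rows. Compare two situations:

- $\beta^*=0$, with bugs of value $\Delta'$ on the first half of the block;
- $\beta^*=\Delta'e_k$, with bugs of value $-\Delta'$ on the second half.

The observations have the same law, and no output is correct for both. So $m_{\rm fix}(t,\Delta')\ge p$.

For the adaptive debugger, let $\nu=\sigma\sqrt{2\log(4n/\delta)}\le\sigma\sqrt{5\ell}$. Query once in each block whose labels have range greater than $2\nu$, making at most $2t-1$ queries. In those blocks, flag the labels that differ from the answer by more than $2\nu$.

With probability at least $1-\delta$, all noise variables have size at most $\nu$. Then only blocks containing bugs are selected, so the cap on queries does not interfere. Every block contains a clean label, so every block with a bug larger than $4\nu$ is selected. All such bugs are flagged, no clean point is flagged, and $4\nu<9\sigma\sqrt\ell$. ∎

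## D Appendix for Section 6

### D.1 Proof of Proposition 10

Let $M=80t$. Let $x$ be the column vector with four entries equal to $1$, followed by $M^2$ entries equal to $1/M$. Take $X=I_p\otimes x$. Putting coefficient $1/M$ on each small row of a block reproduces a large row, and a multiple of these coefficients reproduces a small row. Hence $d(1/M,1)=0$, and Theorem 6 gives the first claim.

For the second, take $\beta^*=0$ and a block with no queries. Plant bugs of value $\Gamma\ge\Delta$ on its first three rows. Let $W\sim N(0,\sigma^2)$ be $1/M$ times the sum of the noise on its small rows. For large $\Gamma$, with probability at least $0.4$ we have $\epsilon_4\le W$ and $\Gamma+\epsilon_i>\epsilon_4$ for $i\le3$.

Suppose that on this event the Lasso has the correct support. Write $\widehat\beta$ for the coefficient of this block and $r=y-x\widehat\beta-\widehat\gamma$ for its residuals. The optimality conditions are $x^\top r=0$, $\|r\|_\infty\le n\lambda$, and $r_i=n\lambda\operatorname{sign}(\widehat\gamma_i)$ for $i\le3$.

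For $i\le3$, we have $y_i-\widehat\beta>y_4-\widehat\beta=r_4\ge-n\lambda$. So all three signs are positive. The equation $x^\top r=0$ becomes $2\widehat\beta=3n\lambda+\epsilon_4+W$. Then
$$r_4=\tfrac12(\epsilon_4-W-3n\lambda)<-n\lambda,$$
a contradiction. ∎

### D.2 Proof of Proposition 11

Let $q=L^2\lceil\log L\rceil$. There is a multiset of $O(q^2)$ vectors in $\{\pm1\}^q$ such that a uniformly chosen member has four-wise independent, uniform coordinates [2]. Repeat it to obtain the rows of a matrix $Z\in\{\pm1\}^{t\times q}$ with $L^8\le t\le2L^8$. Then $Z^\top Z=tI$. Take $X=I_{t^3}\otimes Z$, so that $n=t^4$ and $\lceil\log L\rceil\le\ell\le C\log L$.

Suppose a fixed pool has fewer than $q$ queries in some block. Then there is a nonzero $u=X\beta$, supported on that block, that vanishes at every query. Scale it so that $\|u\|_\infty\ge\Delta'$. The situations $(\beta^*,\gamma^*)=(0,0)$ and $(\beta,-u)$ are indistinguishable. Hence $m_{\rm fix}(t,\Delta')\ge qt^3\ge cL^2t^3\log n$.

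The adaptive debugger fits least squares in each block. It queries $C\ell$ uniformly random rows of the block, and calls an answer *discrepant* if it differs from the fitted value by more than $4\tilde\sigma$. Write the error of the fit as $u=Zv$.

With probability $1-O(n^{-3})$, every bug-free block has $\|u\|_\infty\le3\sigma\sqrt{\ell q/t}\le\tilde\sigma$. An answer in such a block is discrepant with probability less than $0.003$.

If instead $\|u\|_\infty\ge8\sigma\sqrt\ell$, then $\|v\|_2\ge8\sigma\sqrt{\ell/q}\ge8\tilde\sigma$. For a random row, $\mathbb Eu_i^2=\|v\|_2^2$ and $\mathbb Eu_i^4\le3\|v\|_2^4$. The Paley–Zygmund inequality gives $|u_i|\ge4\tilde\sigma$ with probability at least $3/16$. An answer is therefore discrepant with probability at least $3/32$.

Select the blocks in which more than a $1/32$ fraction of the answers are discrepant. By Hoeffding's inequality, with probability $1-O(n^{-2})$, every block with $\|u\|_\infty\ge8\sigma\sqrt\ell$ is selected and no bug-free block is. Query every row of the selected blocks, aborting if there are more than $t^2$ such blocks, and replace their fitted values by the answers. The total number of queries is at most $C\ell t^3+t^3$.

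With probability at least $1-1/n$, all fitted values are now within $8\sigma\sqrt\ell$ of the truth, and $\|\epsilon\|_\infty\le3\sigma\sqrt\ell$. Flagging the residuals larger than $11\sigma\sqrt\ell$ gives $(t^2,23\sigma\sqrt\ell)$-success. ∎

### D.3 Proof of Proposition 12

By [4, Theorem 1.1(b)], under the stated assumption, no polynomial-time algorithm given a subspace $V\subseteq\mathbb R^n$ and an integer $t$ distinguishes the following cases:

- some nonzero vector of $V$ is $t$-sparse;
- every nonzero vector of $V$ has at least $2^{(\log n)^{0.95}}t$ nonzero entries.

Let the columns of $X$ span $V$. In the first case, the empty pool does not permit recovery of $t$ bugs. In the second case, for large $n$, no two distinct $g(n)t$-sparse vectors differ by an element of $V$. The optimum for $g(n)t$ bugs is then $0$. An algorithm as in the proposition would return the empty pool exactly in the second case. ∎
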